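# Exact Limits for Sensor-Based Control When the Sensor Is Blind at the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that holds the state near its target can starve its own sensor of information. We determine the resulting cost for controllable linear plants with quadratic cost and Gaussian noise of size $\varepsilon\to0$. We assume that the linear sensors miss some marginally stable modes but no unstable ones, and that a separate nonlinear sensor detects these modes through its leading Taylor term, of degree $k\ge2$. Over long horizons, up to a stretched exponential in $1/\varepsilon$, the optimal cost per step has order $\varepsilon^{2(k+2r-2)/(2rk-1)}$, where $r$ is the size of the largest hidden Jordan block on the unit circle. If $k\ge3$, or if the quadratic term vanishes on the fastest-drifting modes, we also obtain the leading constant. It is the value of a deterministic planning problem and is approached by periodic probing pulses with a linear observer. For $k\ge3$, every controller of optimal order must make excursions far larger than its root-mean-square error. For one hidden marginal mode the constant has a closed form. The lower bound applies the Gibbs variational principle to a linearized sensor, whose divergence from the true sensor is controlled by the task cost itself.

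## I. Introduction

Many sensors are least informative exactly where the controller wants the state to be. An intensity measurement has zero slope at perfect alignment, and a transducer with a soft dead band barely responds to small errors. The controller must then leave the target in order to locate it. This is Feldbaum's dual control problem [3], [4]. Its fundamental limit depends on how the controller trades regulation for information.

Information-theoretic lower bounds for sensor-based control were developed in [2]. Pacelli and Theodorou [1] derived a bound from the Gibbs variational principle (GVP) and made it *self-consistent*, using the fact that low cost restricts the information available to the controller. Their certificate for nonlinear sensors sees the sensor map only through a Lipschitz constant, so it cannot distinguish a blind spot from a linear response. Information thresholds for stabilization with nonlinear sensors appear in [5], and noise-free stabilization at an unobservable target is studied in [6], [7]. Sontag, Biswas and Cowan [8] show that active movement is needed for certain biological sensors, and leave open which movements are good. For scalar systems with bilinear observations, where the belief is exactly Gaussian, Maynard-Zhang et al. [9] prove that occasional probing can outperform certainty equivalence. These works do not give the optimal cost of regulation through a blind spot.

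The usual practical approach is to plan a nominal trajectory together with the covariance of a linearized filter [10]. Its small-noise analysis in [11] linearizes about a nominal trajectory over a fixed horizon. At a blind spot, the probing amplitude vanishes with the noise and the filter's memory diverges. It is therefore unclear whether an adaptive controller with an exact nonlinear filter could do much better.

We answer this by changing the reference measure in [1]. In our reference system the sensor is linearized about the part of the state that the controller knows. The divergence in the GVP then measures only the linearization error, which a cost budget makes small. Under the assumptions and horizon range of Section II, the contributions are:

1. **The optimal order** (Theorems 1 and 3): $J^\star=\Theta(\varepsilon^\gamma)$, with $\gamma=2(k+2r-2)/(2rk-1)$.
2. **The optimal constant** (Corollary 1): $J^\star=(J_{\rm pl}+o(1))\varepsilon^\gamma$ for *flat* sensors, which include all those with $k\ge3$. Here $J_{\rm pl}$ is the value of a deterministic planning problem, and periodic plans approach it.
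3. **Necessity of pulses** (Theorem 2): for $k\ge3$, a controller of optimal order must repeatedly make excursions whose ratio to its root-mean-square state diverges.

Section VI solves the planning problem for one hidden marginal mode. For a unit scalar integrator with sensor $\sin^3x$ and no control penalty, $J^\star/\varepsilon^{6/5}$ tends to approximately $1.331$. The Lipschitz-based bound of [1] is $O(\varepsilon^2)$ per step in this example, because it also holds for a linear sensor. We also show that flatness cannot be dropped from the second result.

Besides the GVP and the self-consistency idea of [1], we use three established ideas: deterministic measurement scheduling for linear Gaussian models [12], division of the horizon into blocks as in nonstationary optimization [13], and comparison with a limiting Gaussian experiment [14].

## II. Problem Formulation

The state $x_t\in\mathbb R^n$ starts at $x_0=0$ and is measured by a linear and a nonlinear sensor:

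$$x_{t+1}=Ax_t+Bu_t+\varepsilon w_t,\qquad y^0_t=Cx_t+\varepsilon v^0_t,\qquad y_t=h(x_t)+\varepsilon v_t. \tag{1}$$

All noises are independent, $w_t\sim\mathcal N(0,W)$ with $W\succ0$, and $v^0_t,v_t$ are standard Gaussian. The case $C=0$ is allowed. A causal controller chooses $u_t$, possibly at random, from the outputs up to time $t$. With $c(x,u)=x^{\mathsf T}Qx+u^{\mathsf T}Ru$, $Q\succ0$ and $R\succeq0$, define

$$J^\star=\inf_{\text{causal controllers}}\ \frac1T\,\mathbb E\sum_{t=0}^{T-1}c(x_t,u_t). \tag{OPT}$$

**Assumption 1 (Hidden Marginal Modes).** The pair $(A,B)$ is controllable. The restriction of $A$ to the unobservable subspace of $(A,C)$ has spectral radius one.

**Assumption 2 (Blindness of Order $k$).** The map $h$ is measurable, grows at most polynomially, and is $C^{k+1}$ near the origin, where
$$h(x)=h(0)+H(x)+O(|x|^{k+1}).$$
Here $H$ is a homogeneous polynomial map of degree $k\ge2$. If a complex vector $v\ne0$ satisfies $Av=\lambda v$, $|\lambda|=1$ and $Cv=0$, then $DH(z)v\ne0$ for some $z$.

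Let $\mathcal M$ be the part of the unobservable subspace that belongs to eigenvalues on the unit circle. On $\mathcal M$, write $A=U(I+N)$, where $U$ is semisimple, $N$ is nilpotent and the two commute. The powers $U^t$, $t\in\mathbb Z$, are bounded. Let $r\ge1$ be the least integer with $N^r=0$, and set
$$F=\ker N,\qquad E=N^{r-1}\mathcal M\subseteq F.$$
Both spaces are $U$-invariant, and $A=U$ on $F$. Uncertainty grows fastest along $E$.

**Definition 1.** The sensor is *flat* if $k\ge3$, or if $k=2$ and $H$ vanishes on $E$.

Define a time scale $\tau$, an error scale $\delta$ and a probing amplitude $a$ by

$$\delta=\varepsilon\tau^{r-1/2},\qquad a^2=\tau\delta^2,\qquad a^{k-1}\delta=\varepsilon. \tag{2}$$

Thus the hidden modes drift by $\delta$ in $\tau$ steps. One excursion of size $a$ costs as much as this drift, and it resolves an error of size $\delta$. Solving (2) gives
$$\tau=\varepsilon^{-\frac{2(k-1)}{2rk-1}},\qquad a=\varepsilon^{\frac{2r-1}{2rk-1}},\qquad \delta^2=\varepsilon^\gamma,\quad \gamma=\frac{2(k+2r-2)}{2rk-1}.$$

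We let $\varepsilon\to0$ with horizons satisfying

$$T/\tau\to\infty,\qquad T\le e^{\Lambda},\quad \Lambda:=\varepsilon^{-1/(20rk)}. \tag{3}$$

The lower bounds use only the first condition. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $\varepsilon$ or $T$.

## III. The Pulse Planning Problem

### A. Slow Variables

We first remove what the linear sensor reveals. Its Kalman predictor has gain and normalized error covariance
$$L_t=A\Theta_tC^{\mathsf T}(I+C\Theta_tC^{\mathsf T})^{-1},\qquad \Theta_{t+1}=A\Theta_t(A-L_tC)^{\mathsf T}+W,\qquad\Theta_0=0.$$
Use observable and unobservable coordinates, labeled $o$ and $u$. The block $\Theta^{oo}_t$ converges geometrically to the stabilizing Riccati solution [15]. The cross block satisfies
$$\Theta^{uo}_{t+1}=(A_{uo}\Theta^{oo}_t+A_u\Theta^{uo}_t)(A_o-L^o_tC_o)^{\mathsf T}+W_{uo},$$
and also converges geometrically, since $A_u$ has spectral radius one. These two blocks determine $L_t$, so $L_t\to L$ geometrically.

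The matrix $\bar A=A-LC$ agrees with $A$ on $\mathcal M$, and its other modes are stable. Let $\Pi$ be its spectral projector onto $\mathcal M$. The normalized innovations $\iota_t$ and the prediction errors $e_t$ do not depend on the controller, and

$$e_{t+1}=\bar Ae_t+\varepsilon n_t,\qquad n_t=w_t-Lv^0_t+(L-L_t)\iota_t. \tag{4}$$

Fix $K$ with $A-BK$ stable. Define $\chi_0=0$ and $\chi_{t+1}=(A-BK)\chi_t+\varepsilon L_t\iota_t$. Then

$$x_t=z_t+\xi_t,\qquad \xi_t=e_t+\chi_t,\qquad z_{t+1}=Az_t+Bu'_t,\qquad u'_t=u_t+K\chi_t. \tag{5}$$

The controller knows $z_t$ before it sees $y_t$, and choosing $u'_t$ is equivalent to choosing $u_t$.

On $F$, define the averaged cost and noise covariance
$$\bar Q=\operatorname*{avg}_t\,(U^t)^{\mathsf T}QU^t,\qquad \bar W=\operatorname*{avg}_t\,(U^{-t}N^{r-1}\Pi)(W+LL^{\mathsf T})(U^{-t}N^{r-1}\Pi)^{\mathsf T}.$$
These are long-run means of trigonometric polynomials, so they converge uniformly in the starting time. We have $\bar Q\succ0$, and $\bar W$ has range $E$.

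Let $\eta(s)$ be the $(r-1)$-fold integral, started from zero, of a Brownian motion with covariance $\bar W$. Its state $X(s)=(\eta,\eta',\dots,\eta^{(r-1)})\in F^r$ has drift $\mathcal AX=(X^1,\dots,X^{r-1},0)$.

**Lemma 1.** There are a centered Gaussian process $X_t\in F^r$, not depending on the controller, and a linear map $\mathcal R:F^r\to\mathcal M$ with $\mathcal RX=X^0+O(|X|/\tau)$, such that:

1. $\Pi e_t=\delta U^t\mathcal RX_t$, and both $(\xi_t-\Pi e_t)/\varepsilon$ and $\chi_t/\varepsilon$ have bounded variance.
2. $X_0=0$ and $X_{t+1}=(I+\mathcal A/\tau)X_t+\omega_t$, with $|\omega_t|\lesssim\tau^{-1/2}|n_t|$. The $\omega_t$ are independent up to terms whose $L^2$ norms sum to $O(\tau^{-1/2})$.
3. On any interval of $O(\tau)$ steps, the covariance function of the response to $\omega$ from zero converges to that of $X(s)$ in the time $s=t/\tau$. The convergence is uniform, also in the position of the interval.
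4. For $t=O(\tau)$, both $\mathbb E[X_t\mid\iota_0,\iota_1,\dots]$ and the component of $X^0_t$ orthogonal to $E$ have variance $O(1/\tau)$.

*Proof.* Let $\Pi_0$ project $\mathcal M$ onto $F$. If $\Pi_0N^j\zeta=0$ for all $j\ge1$, then $N\zeta=0$, because the last nonzero $N^j\zeta$ lies in $F$. Hence $I-\Pi_0=\sum_{j\ge1}R_j\Pi_0N^j$ for some linear maps $R_j$. Set
$$X^j_t=\delta^{-1}\tau^j\,\Pi_0N^jU^{-t}\Pi e_t,\qquad \mathcal RX=X^0+\sum_{j\ge1}\tau^{-j}R_jX^j.$$
Part 1 follows, since $(I-\Pi)e$ and $\chi$ obey stable recursions. By (4),
$$\omega^j_t=\tau^{j-r+1/2}\,\Pi_0N^jU^{-t-1}\Pi n_t.$$
This gives part 2. The components with $j<r-1$ have variance $O(\tau^{-3})$. The last component lies in $E$ and has mean covariance $\bar W/\tau$. Since $(I+\mathcal A/\tau)^{\lfloor s\tau\rfloor}\to e^{s\mathcal A}$ locally uniformly, part 3 and the second claim of part 4 follow.

Finally, the innovations are independent with covariance at least $I$. The error $e_t$ is independent of $\iota_j$ for $j<t$. For $j\ge t$, its covariance with $\iota_j$ involves only the blocks $\Theta^{oo}_t,\Theta^{uo}_t$, so it is $O(\varepsilon)$ and decays geometrically in $j-t$. Thus $\mathbb E[e_t\mid\iota]$ is $O(\varepsilon)$ in $L^2$. Since $\varepsilon\tau^{r-1}/\delta=\tau^{-1/2}$, part 4 follows. ∎

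### B. Pulses and Plans

**Definition 2.** A *pulse* $\varphi=(\varphi_t,\mu_t)_{t\in\mathbb Z}$ is a finitely supported solution of $\varphi_{t+1}=A\varphi_t+B\mu_t$. Its cost and its information matrix on $F$ are
$$c[\varphi]=\sum_tc(\varphi_t,\mu_t),\qquad G[\varphi]=\sum_t\big(DH(\varphi_t)U^t\big)^{\mathsf T}DH(\varphi_t)U^t.$$
A *plan* on $[0,S]$ is a finite deterministic list of pulses $\varphi^i$ at distinct times $s_i$. Pulse $i$ supplies, at the instant $s_i$, the measurements
$$Y_{i,t}=DH(\varphi^i_t)U^t\eta(s_i)+\text{independent standard Gaussian noise}.$$

Let $\Sigma(s)$ and $P(s)$ be the covariances of $X(s)$ and $\eta(s)$ given the measurements up to time $s$. They are deterministic and follow the Kalman covariance equations. Define

$$V(S)=\inf_{\text{plans}}\Big\{\sum_ic[\varphi^i]+\int_0^S\operatorname{tr}\big(\bar QP(s)\big)\,ds\Big\},\qquad J_{\rm pl}=\sup_{S>0}\frac{V(S)}S. \tag{6}$$

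Homogeneity gives $\operatorname{tr}G[\varphi]\lesssim c[\varphi]^{k-1}$, so bounded total cost buys bounded total information. The next lemma describes estimation under such a bound.

**Lemma 2.** Let $Z,\eta_1,\dots,\eta_m$ be centered and jointly Gaussian, with all covariance blocks of norm at most $\kappa_1$. Observe $M_i\eta_i$ in independent standard Gaussian noise, where $\sum_i\|M_i\|^2\le\kappa_2$. Let $P$ be the conditional covariance of $Z$.

1. $P\succeq\operatorname{Cov}(Z)/(1+\kappa_1\kappa_2)$.
2. Suppose two such models differ by at most $\theta$ in each covariance block, and $\sum_i\|M_i-M'_i\|^2\le\theta^2$. Then $\|P-P'\|=O(\theta)$, uniformly in $m$.

*Proof.* For a unit vector $p$,
$$p^{\mathsf T}Pp=\min_\alpha\Big\{\operatorname{Var}\Big(p^{\mathsf T}Z-\sum_i\alpha_i^{\mathsf T}M_i\eta_i\Big)+|\alpha|^2\Big\}.$$
The sum has standard deviation at most $\sqrt{\kappa_1\kappa_2}\,|\alpha|$. The triangle and Cauchy–Schwarz inequalities give part 1.

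In both models the minimizer has $|\alpha|^2\le\kappa_1$. For such $\alpha$, we have $\sum_i|M_i^{\mathsf T}\alpha_i|\le\sqrt{\kappa_1\kappa_2}$ and $\sum_i|(M_i-M'_i)^{\mathsf T}\alpha_i|\le\theta\sqrt{\kappa_1}$. The two objectives therefore differ by $O(\theta)$. ∎

An *observer* for a periodic plan follows $d\hat X/ds=\mathcal A\hat X$ between pulses. At $s_i$ it jumps by
$$\sum_t\Gamma_{i,t}\big(Y_{i,t}-DH(\varphi^i_t)U^t\hat X^0\big),$$
with periodic gains $\Gamma_{i,t}$ and $t$ ranging over the support of the pulse. Its *average cost* is the long-run average of the objective in (6), with $P$ replaced by $\operatorname{Cov}(\eta-\hat X^0)$.

**Proposition 1.** We have $0<J_{\rm pl}<\infty$ and $V(S)/S\to J_{\rm pl}$ as $S\to\infty$. For every $J>J_{\rm pl}$, some periodic plan has an observer with exponentially stable error dynamics and average cost below $J$.

*Proof.* **An informative pulse.** By controllability, a pulse can visit any state at any time. The common kernel of the matrices $G[\varphi]$ is therefore
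$$\{v\in F:\ DH(z)U^tv=0\text{ for all }z,t\}.$$
This space is $U$-invariant, so it is zero by Assumption 2. Hence finitely many $G[\varphi]$ have a positive definite sum. Delaying a pulse by $t$ changes $G$ to $(U^t)^{\mathsf T}GU^t$. Choose delays that separate the supports and have $U^t$ close to $I$. The sum of the delayed pulses is a pulse $\varphi^\circ$ with $G[\varphi^\circ]\succ0$.

**Resets.** Place $r$ large multiples of $\varphi^\circ$, spaced $\vartheta$ apart, just before the end of a unit interval. Estimate $X$ at the endpoint by polynomial interpolation of these measurements of $\eta$. Process noise contributes variance $O(\vartheta^{2r-1-2j})$ to the $j$th derivative, $j\le r-1$. Measurement noise contributes arbitrarily little when the multiples are large.

So for each $\rho>0$ there is a *reset* of finite cost $\kappa_\rho$ that ends with $\Sigma\preceq\rho I$, whatever the prior. It can be chosen to work also when $\bar W$ is replaced by $\bar W+\theta I$, for all $\theta\in[0,1]$.

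**The value.** Resetting in every unit interval gives $J_{\rm pl}<\infty$. Lemma 2(1) gives $V(1)>0$. Revealing $X(S_1)$ gives $V(S_1+S_2)\ge V(S_1)+V(S_2)$, so $V(S)/S$ converges to its supremum by Fekete's lemma.

**A periodic plan.** Fix $\alpha\in(0,1)$. For a large integer $S$, take a plan of cost at most $J_{\rm pl}S+1$. Some unit interval $(s_0-1,s_0]\subset[0,\alpha S]$ carries pulse cost at most $2J_{\rm pl}/\alpha$. Condition on $X(s_0-1)$ and apply Lemma 2(1). This gives
$$\Sigma(s_0)\succeq\rho\,I_{E^r},$$
where $I_{E^r}$ is the orthogonal projector onto $E^r$ and $\rho>0$ depends on $\alpha$ but not on $S$. Keep the pulses in $(s_0,S]$, add a reset of precision $\rho$ in $(S-1,S)$, and repeat with period $S-s_0$.

**A stable observer.** Replace $\bar W$ by $\bar W+\theta I$ with $0<\theta\le1$. The periodic system is then observable and controllable from the noise. Its Kalman covariance therefore converges to a periodic solution $\Sigma_\theta$, whose gains give exponentially stable error dynamics [16]. At the end of each period, $\Sigma_\theta\preceq\rho I$.

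When $\theta=0$, the component of $\eta$ orthogonal to $E$ evolves as a polynomial of degree less than $r$. Least squares on one measurement from each of the last $j$ resets estimates this component and its derivatives with variance $O(1/j)$. For $\theta>0$, the same estimator has variance $O(1/j)+O_j(\theta)$. Thus any limit point $\Sigma_0$ of the end-of-period covariances as $\theta\to0$ is supported on $E^r$, and
$$\Sigma_0\preceq\rho I_{E^r}\preceq\Sigma(s_0).$$

The covariance flow over one period is continuous in its data and monotone in its initial value. Extra measurements only reduce it. For small $\theta$, the cost of a period is thus at most $J_{\rm pl}S+2+\kappa_\rho$. Using the same gains with the true, smaller noise cannot increase this cost. Divide by $S-s_0\ge(1-\alpha)S$, and take $\alpha$ small and then $S$ large. ∎

## IV. Lower Bound by Coupling Task Cost and Linearization Error

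For $f\ge0$ and $\beta>0$, the GVP states that

$$\mathbb E_{\mathsf P}f\ \ge\ -\tfrac1\beta\log\mathbb E_{\mathsf Q}e^{-\beta f}-\tfrac1\beta\,\mathbb D[\mathsf P\|\mathsf Q]. \tag{GVP}$$

If $f=|g|^2$ and $g\sim\mathcal N(m,\Sigma)$ under $\mathsf Q$, the first term on the right equals

$$\frac{\log\det(I+2\beta\Sigma)}{2\beta}+m^{\mathsf T}(I+2\beta\Sigma)^{-1}m\ \ge\ \max\Big\{\frac{|m|^2+\operatorname{tr}\Sigma}{1+2\beta\|\Sigma\|},\ \frac{\log(1+2\beta\operatorname{tr}\Sigma)}{2\beta}\Big\}. \tag{7}$$

**Theorem 1 (Self-Consistent Lower Bound).** Under Assumptions 1 and 2, if $T/\tau\to\infty$, then $\liminf J^\star/\delta^2>0$. If the sensor is flat, then $\liminf J^\star/\delta^2\ge J_{\rm pl}$.

*Proof.* **Step 1: Blocks and a budget.** Fix $S$ and divide the horizon into blocks of $\lfloor S\tau\rfloor$ steps. Condition on the controller's random seed and on the past at the start of a block, including the current state. Restart the clock and the construction (5) there, with $z_0=x_0$.

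Let $\mathcal Ja^2$ be the expected cost of the block. Since $a^2=\tau\delta^2$, it suffices to bound $\mathcal J$ away from zero, and to prove $\mathcal J\ge V(S)-o(1)$ for flat sensors. All estimates will be uniform in $x_0$ and in the controller.

Write $\bar z=z/a$ and $\bar\xi=\xi/\delta$. Lemma 1 and $Q\succ0$ give

$$\mathbb E\sum_t|\bar z_t|^2\lesssim1+\mathcal J. \tag{8}$$

Put $\ell=\lfloor\sqrt\tau\rfloor$, and let $t_0<\dots<t_\nu$ be the times in the block that lie in one residue class modulo $\ell$. By (8), the class can be chosen so that

$$\sum_{i\le\nu}\mathbb E|\bar z_{t_i}|^2\lesssim(1+\mathcal J)/\ell. \tag{9}$$

Call $[t_i,t_{i+1})$ *window* $i$, and ignore all outputs from $t_\nu$ on. Let $\mathcal Y_i$ be generated by the whole sequence $\iota$ and by the $y_t$ with $t<t_{i+1}$. For a fixed budget $b$, define
$$\mathcal B_i=\Big\{\sum_{t<t_{i+1}}|\bar z_t|^2\le b\Big\}\in\mathcal Y_i,\qquad\mathcal B=\mathcal B_{\nu-1}.$$
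Under the true law $\mathsf P$, Markov's inequality gives

$$\mathsf P(\mathcal B^c)\lesssim(1+\mathcal J)/b, \tag{10}$$

with a constant independent of $b$.

**Step 2: The reference measure.** Let $\eta_i$ be the orthogonal projection onto $E$ of $X^0_{t_i}-\mathbb E[X^0_{t_i}\mid\iota]$. These vectors are jointly independent of $\iota$. By Lemma 1, their covariance blocks differ uniformly by $o(1)$ from those of $\eta(t_i/\tau)$. In window $i$,
$$\bar\xi_t=U^t\eta_i+\varrho_t,\qquad\mathbb E|\varrho_t|^2=O(\tau^{-1/2}).$$
The same holds before $t_0$ with $\eta_i$ replaced by zero, and we use that convention below.

Define $\mathsf Q$ by keeping the controller and the law of $(w,v^0)$, and generating

$$y_t=h(z_t)+\delta\,DH(z_t)U^t\eta_i+\varepsilon v_t \tag{11}$$

as long as $\sum_{j\le t}|\bar z_j|^2\le b$. Afterwards use the true sensor.

On $\mathcal B_i$, the $\mathsf Q$-likelihood is linear Gaussian in the $\eta_j$, with normalized regressors $DH(\bar z_t)U^t$ determined by past data. Bayes' rule shows that the $\mathsf Q$-law of $\eta_i$ given $\mathcal Y_i$ is then Gaussian, say $\mathcal N(\hat\eta_i,P_i)$. The covariance $P_i$ is the one obtained by treating the realized regressors as fixed.

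**Step 3: The budget controls the divergence.** By the chain rule, $D:=\mathbb D[\mathsf P\|\mathsf Q]=\frac12\mathbb E_{\mathsf P}\sum_t|\Delta_t|^2$. The sum runs over the times at which (11) is used, and
$$\Delta_t=\varepsilon^{-1}\big(h(z_t+\xi_t)-h(z_t)-\delta DH(z_t)U^t\eta_i\big).$$
Taylor's theorem, polynomial growth and (2) give, for some fixed $M$,
$$|\Delta_t|\lesssim|\bar z_t|^{k-1}|\varrho_t|+a\big(|\bar z_t|^k+\tau^{-k/2}\big)(1+|\bar\xi_t|)^M+\Delta'_t,$$
where
$$\Delta'_t=\begin{cases}\tau^{-1/2}|H(\bar\xi_t)|,&k=2,\\[2pt] \tau^{-1/2}|\bar z_t|^{k-2}|\bar\xi_t|^2+\tau^{-(k-1)/2}|\bar\xi_t|^k,&k\ge3.\end{cases}$$

Within the budget, $\sum_t|\bar z_t|^{2j}\le b^j$ for $j\ge1$. The Gaussian maxima $\max_t|\bar\xi_t|$ and $\tau^{1/4}\max_t|\varrho_t|$ have moments bounded by powers of $\log\tau$. Up to such powers, the first two terms contribute $O(\tau^{-1/2}+a^2)$ to $D$. For $k\ge3$, the last term contributes $O(\tau^{-1}+\tau^{2-k})$, again up to logarithms.

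For $k=2$, the last term contributes $O(1)$. If $H$ vanishes on $E$, it contributes $o(1)$, because $|H(\bar\xi_t)|\lesssim|\varrho_t|(|\bar\xi_t|+|\varrho_t|)$. Hence

$$D=O(1)\ \text{ in all cases},\qquad D=o(1)\ \text{ for flat sensors}. \tag{12}$$

**Step 4: Applying the GVP.** In window $i$, set
$$\tilde x_t=z_t+\delta U^t\eta_i,\qquad m_t=z_t+\delta U^t\hat\eta_i.$$
Let $\tilde{\mathcal J}=a^{-2}\mathbb E_{\mathsf P}\sum c(\tilde x_t,u'_t)$, summed over the windows. We have $x_t-\tilde x_t=\delta\varrho_t$ and $u'_t-u_t=K\chi_t$. The triangle inequality therefore gives

$$\sqrt{\mathcal J}\ge\sqrt{\tilde{\mathcal J}}-o(1). \tag{13}$$

On $\mathcal B_i$, apply (GVP) to $f=\tilde x_t^{\mathsf T}Q\tilde x_t/\delta^2$ and the two conditional laws of $\eta_i$ given $\mathcal Y_i$. The $\mathsf P$-mean of their divergence is at most $D$, by the chain rule and data processing. Also $P_i\preceq\operatorname{Cov}(\eta_i)$ is bounded. Summing the first bound in (7) over $t$ yields

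$$\tilde{\mathcal J}\ge\frac{\mathbb E_{\mathsf P}[1_{\mathcal B}\Psi]}{1+O(\beta)}-\frac{SD}\beta, \tag{14}$$

where
$$\Psi=\sum_{i<\nu}\ \sum_{t_i\le t<t_{i+1}}\Big(\frac{c(m_t,u'_t)}{a^2}+\frac{\operatorname{tr}\big((U^t)^{\mathsf T}QU^tP_i\big)}\tau\Big).$$
For a flat sensor, the choice $\beta=\sqrt D+1/\tau$ makes both $\beta$ and $D/\beta$ tend to zero.

**Step 5: A typical realization defines a plan.** Let the sensor be flat. We may assume $\mathcal J\le V(S)$. Outside a set of $\mathsf P$-probability $o(1)$, the following hold on $\mathcal B$:

$$\sum_i|\bar z_{t_i}|^2\le\ell^{-1/2},\qquad\max_i|\hat\eta_i|\le\tau^{1/10}. \tag{15}$$

The first follows from (9). For the second, note that under $\mathsf Q$ the $O(\sqrt\tau)$ conditional means have bounded tenth moments. A union bound applies, and Pinsker's inequality transfers it to $\mathsf P$.

Fix a realization in $\mathcal B$ satisfying (15). Since $A=U$ on $E$, the pair $(m_t/a,u'_t/a)$ solves the noise-free dynamics within each window. Extend it to a pulse $\varphi^i$ by steering from zero and back to zero in $n$ steps each. By controllability, the total added cost is
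$$O\Big(\sum_i\big(|\bar z_{t_i}|^2+\tau^{-4/5}\big)\Big)=o(1).$$
Place $\varphi^i$ at $s_i=t_i/\tau$. This is a plan on $[0,S]$.

We compare its regressors on $E$ with those in Step 2. The added steps contribute $o(1)$ to the sum of squared differences. Within the windows, $|m_t/a-\bar z_t|\lesssim\tau^{-2/5}$. For $k\ge3$, this gives
$$\sum_t\|DH(m_t/a)-DH(\bar z_t)\|^2\lesssim\sum_t\big(|\bar z_t|^{2k-4}\tau^{-4/5}+\tau^{-4(k-1)/5}\big)=O(\tau^{-3/5}).$$
For $k=2$, the difference is zero on $E$. Indeed, $m_t-z_t\in E$, and the symmetric bilinear form of $H$ vanishes on $E\times E$.

Lemma 2(2) now gives $P(s)=P_i+o(1)$ uniformly for $s\in[s_i,s_{i+1})$. The average of $(U^t)^{\mathsf T}QU^t$ over a window is $\bar Q+o(1)$. The windows cover all but $o(1)$ of $[0,S]$, and $P(s)$ is bounded. Therefore
$$\Psi\ge V(S)-o(1),$$
uniformly over these realizations. Combining this with (10), (13) and (14), we obtain
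$$\mathcal J\ge V(S)\big(1-O(1/b)\big)-o(1).$$
Let $\varepsilon\to0$, then $b\to\infty$, and take the supremum over $S$. This proves the claim for flat sensors.

**Step 6: The remaining sensors.** Take $S=1$, assume $\mathcal J\le1$, and choose $b$ so that $\mathsf P(\mathcal B)\ge\frac12$. For $t_i\ge\tau/2$, Lemma 2(1) gives $\operatorname{tr}((U^t)^{\mathsf T}QU^tP_i)\ge\kappa>0$ on $\mathcal B_i$. In those windows, the second bound in (7) gives
$$\delta^{-2}\,\mathbb E_{\mathsf P}\big[\tilde x_t^{\mathsf T}Q\tilde x_t\big]\ge\frac{\frac14\log(1+2\beta\kappa)-D}\beta.$$
By (12), this is bounded away from zero for a large fixed $\beta$. Summing over $t$ and using (13) completes the proof. ∎

The same estimates constrain the shape of good controllers. A controller of optimal order has root-mean-square state $O(\delta)$. For $k\ge3$, it must nevertheless keep returning to amplitudes of order $a=\sqrt\tau\,\delta$.

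**Theorem 2 (Necessity of Pulses).** Let Assumptions 1 and 2 hold with $k\ge3$, and let $T/\tau\to\infty$. For every $J<\infty$ there are $S,\vartheta>0$ with the following property for all small $\varepsilon$. Under any controller with cost per step at most $J\delta^2$, the expected fraction of blocks of $\lfloor S\tau\rfloor$ steps that contain a state with $|x_t|\ge\vartheta a$ is at least $1/2$.

*Proof.* Steps 1–4 did not use an upper bound on $\mathcal J$. Repeat Step 4 on the smaller events
$$\mathcal B'_i=\mathcal B_i\cap\Big\{\max_{t<t_{i+1}}|\bar z_t|\le2\vartheta\Big\},\qquad\mathcal B'=\mathcal B'_{\nu-1}.$$
On $\mathcal B'_i$, the total information is $O(b\vartheta^{2k-4})$. For given $S$ and $b$, Lemma 2(1) gives $P_i\succeq\frac12\operatorname{Cov}(\eta_i)$ once $\vartheta$ is small. The covariance of $\eta(s)$ is proportional to $s^{2r-1}\bar W$. Hence (13) and (14) give
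$$\mathcal J\ge\kappa S^{2r}\,\mathsf P(\mathcal B')-o(1),$$
where $\kappa>0$ does not depend on $S$, $b$ or $\vartheta$.

Average over blocks and their pasts. The average of $\mathcal J$ is at most $(J+o(1))S$. Choose $S$ so that the average of $\mathsf P(\mathcal B')$ is below $1/8$. Next choose $b$, using (10), so that the average of $\mathsf P(\mathcal B^c)$ is below $1/8$. Choose $\vartheta$ last.

With average probability at least $3/4$, a block then contains a time with $|z_t|>2\vartheta a$. The claim follows because $\max_t|\xi_t|/a\to0$ in probability. ∎

## V. Attainability of the Bound

The controller below follows a fixed train of pulses and reads the nonlinear sensor only during those pulses.

**Theorem 3 (Periodic Probing).** Under Assumptions 1 and 2 and condition (3), $\limsup J^\star/\delta^2\le J_{\rm pl}$.

*Proof.* Fix a periodic plan and an observer with exponentially stable error dynamics. By Proposition 1, it suffices to achieve its average cost, times $\delta^2$, up to $o(\delta^2)$.

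**The controller.** For every $\theta>0$, the set $\{t:\|U^t-I\|<\theta\}$ has bounded gaps. We can therefore choose integers $\sigma_i=s_i\tau+o(\tau)$ with $U^{\sigma_i}=I+o(1)$, uniformly in $i$. Let
$$(\varphi_t,\mu_t)=\sum_i(\varphi^i_{t-\sigma_i},\mu^i_{t-\sigma_i}).$$
For small $\varepsilon$, the supports are disjoint and lie in $t>0$.

Starting from zero, propagate $\hat X_t$ by $I+\mathcal A/\tau$, and set
$$\hat\xi_t=\delta U^t\mathcal R\hat X_t,\qquad\hat x_t=z_t+\hat\xi_t,\qquad u'_t=a\mu_t-K(\hat x_t-a\varphi_t).$$
At the end of pulse $i$, add $\sum_j\Gamma_{i,j}\zeta_{\sigma_i+j}$ to $\hat X$. Here $\zeta_t$ is the residual $(y_t-h(\hat x_t))/\varepsilon$, clipped to norm at most $1/\varepsilon$. Write $\tilde X_t=X_t-\hat X_t$.

**A linear comparison process.** Let $Z_t$ solve the error recursion in which $\zeta_t$ is replaced by $DH(\varphi_t)U^tZ^0_t+v_t$. This process is centered Gaussian. Its transition matrices over one period converge uniformly to that of the limiting observer. The recursion is therefore exponentially stable in the time $t/\tau$, uniformly for small $\varepsilon$.

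By Lemma 1, the noise covariances accumulated within each period also converge uniformly. Thus $\operatorname{Cov}(Z_t)$ is bounded. It is within $o(1)$ of the limiting error covariance at time $t/\tau$, except during $o(\tau)$ steps around each pulse.

Let $\mathcal G$ be the event that $Z_t$, $n_t$, $v_t$, $\chi_t/\varepsilon$ and $(\xi_t-\Pi e_t)/\varepsilon$ all have norm at most $\Lambda$ for $t\le T$. Gaussian tails give $\mathsf P(\mathcal G^c)\lesssim Te^{-\kappa\Lambda^2}$ for some $\kappa>0$.

**Error bounds on $\mathcal G$.** Suppose inductively that $|\tilde X|\le2\Lambda$ so far. The tracking error $\psi_t=\hat x_t-a\varphi_t$ satisfies
$$\psi_{t+1}=(A-BK)\psi_t+d_t,\qquad d_t=\hat\xi_{t+1}-A\hat\xi_t.$$
We have $\hat\xi_t=\Pi e_t-\delta U^t\mathcal R\tilde X_t$. Using (4) and $A=U$ on $F$,
$$d_t=\varepsilon\Pi n_t-\delta U^{t+1}(\tilde X^0_{t+1}-\tilde X^0_t)+O(\delta\Lambda/\tau).$$
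So $d_t=O(\delta\Lambda)$ at the correction steps and $d_t=O(\delta\Lambda\tau^{-1/2})$ at all other steps. In particular, $\psi_t=O(\delta\Lambda)$.

Moreover, $x_t-\hat x_t=\delta\big(U^t\tilde X^0_t+O(\Lambda\tau^{-1/2})\big)$. Taylor's theorem and $a^{k-1}\delta=\varepsilon$ give
$$\zeta_t=DH(\varphi_t)U^t\tilde X^0_t+v_t+O\big(\Lambda^2(a+\tau^{-1/2})\big).$$
The remainder is $o(1)$ by (3), and clipping is inactive. Exponential stability gives $\tilde X_t-Z_t=O(\Lambda^2(a+\tau^{-1/2}))=o(1)$ uniformly. This closes the induction.

**The cost.** There are $O(T/\tau)$ correction steps. On $\mathcal G$, therefore,
$$\sum_t|\psi_t|^2\lesssim\sum_t|d_t|^2\lesssim T\delta^2\Lambda^2/\tau=o(T\delta^2).$$
So $(x_t,u_t)$ differs from $(a\varphi_t+\delta U^tZ^0_t,\ a\mu_t)$ by a sequence of squared $\ell^2$ norm $o(T\delta^2)$. The latter pair has expected stage cost
$$a^2c(\varphi_t,\mu_t)+\delta^2\operatorname{tr}\big((U^t)^{\mathsf T}QU^t\operatorname{Cov}(Z^0_t)\big).$$
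The limiting covariance is uniformly Lipschitz between pulses, so $(U^t)^{\mathsf T}QU^t$ averages to $\bar Q$ in this expression. Since $a^2=\tau\delta^2$ and $T/\tau\to\infty$, its time average is $\delta^2$ times the observer's average cost, up to $o(\delta^2)$.

On every outcome, clipping bounds $\hat X$, $d$ and $\psi$ by a polynomial in $T/\varepsilon$. The process $\xi$ has polynomially growing moments. The second moment of the total cost is thus at most $(T/\varepsilon)^{O(1)}$. By Cauchy–Schwarz and $T\le e^\Lambda$, the contribution of $\mathcal G^c$ is $o(\delta^2)$. ∎

Theorems 1 and 3 together give the main result.

**Corollary 1 (Exact Limit).** Under Assumptions 1 and 2 and condition (3), $J^\star=\Theta(\varepsilon^\gamma)$. If the sensor is flat, then
$$J^\star=\big(J_{\rm pl}+o(1)\big)\,\varepsilon^{\frac{2(k+2r-2)}{2rk-1}}.$$

**Remark 1.** For flat sensors, neither nonlinear filtering nor adaptive choice of the probing motions improves the leading term. That term depends on $h$ only through $H$.

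## VI. Examples

### A. One Hidden Marginal Mode

Suppose $\dim\mathcal M=1$. The state dimension may still be arbitrary. Then $r=1$, and $q=\bar Q$ and $w=\bar W$ are positive numbers. The best efficiency of a pulse is
$$g=\sup_{\varphi:\,c[\varphi]>0}\frac{G[\varphi]}{c[\varphi]^{k-1}}\in(0,\infty).$$

**Proposition 2 (Closed Form).** Let $d=\sqrt{1-2/k}$. With the convention $0^0=1$,
$$J_{\rm pl}=\frac{2k-1}k\,qm,\qquad m^{2k-1}=\frac k{2g}\Big(\frac{kw}{(k-1)q}\Big)^{k-1}(2d)^{2-k}.$$
For $k\ge3$, this value is approached by plans in which $P(s)$ is a sawtooth between $m(1-d)$ and $m(1+d)$.

*Proof.* Between pulses, $P$ grows at rate $w$. Put $\alpha=1/(k-1)$. By scaling, the infimal cost of a pulse that lowers $P$ from $p'$ to $p$ is
$$\phi(p,p')=\big((1/p-1/p')/g\big)^\alpha.$$
Repeating one such cycle shows that
$$J_{\rm pl}\le J_1:=\inf_{0<p<p'}\Big\{\frac{q(p+p')}2+\frac{w\,\phi(p,p')}{p'-p}\Big\}.$$

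For the converse, let $f(p)=(J_1p-qp^2/2)/w$. Between pulses, $qP+\frac d{ds}f(P)=J_1$. At a pulse, $f(p')-f(p)\le\phi(p,p')$ by the definition of $J_1$. Hence $V(S)\ge J_1S-\max f$, and $J_{\rm pl}=J_1$.

Substituting $p=m(1-d)$ and $p'=m(1+d)$ turns the objective into
$$qm+wg^{-\alpha}(2d)^{\alpha-1}(1-d^2)^{-\alpha}m^{-1-\alpha}.$$
It is minimized at $d^2=(1-\alpha)/(1+\alpha)=1-2/k$, understood as a limit when $k=2$. Minimizing over $m$ gives the formula. ∎

**Cubic sensor.** Let $A=B=Q=W=1$, $C=R=0$ and $H(x)=x^3$. A one-step spike attains $g=9$, so
$$J^\star\sim\frac53\Big(\frac{3\sqrt3}{16}\Big)^{1/5}\varepsilon^{6/5}\approx1.331\,\varepsilon^{6/5}.$$
An asymptotically optimal controller makes one spike of height about $0.70\,\varepsilon^{1/5}$ every $0.92\,\varepsilon^{-4/5}$ steps. Each spike divides the error variance by $2+\sqrt3$.

### B. Mechanical Systems

**Position times velocity.** Consider a sampled mass with viscous damping, with $C=0$ and $H(x)=x_{\rm pos}x_{\rm vel}$. This is the sensor of [8] at a simple zero of the scene gradient. Here $k=2$, and $H$ vanishes on the position axis $E$. The sensor is flat, so $J^\star\sim J_{\rm pl}\,\varepsilon^{4/3}$ with $J_{\rm pl}$ given by Proposition 2.

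**Cart-pole.** Consider a sampled frictionless cart-pole, linearized about the upright position, with a linear angle encoder and a cubic sensor of cart position. The plant is unstable, but the encoder misses only cart position and velocity. Thus $r=2$, $k=3$ and $J^\star\sim J_{\rm pl}\,\varepsilon^{10/11}$.

### C. A Sensor That Is Not Flat

Without flatness, the readings taken between pulses can affect the leading constant.

**Proposition 3.** Let $A=B=Q=W=1$, $C=R=0$ and $h(x)=x^2$. Under (3),
$$\limsup J^\star/\varepsilon^{4/3}<J_{\rm pl}=3\cdot2^{-4/3}.$$

*Proof.* Proposition 2 applies with $g=4$ and $m=2^{-1/3}$. Let $1/\vartheta$ be a large integer. Place a spike of information $\vartheta/m^2$ at each odd multiple of $\vartheta/2$, and use the steady-state Kalman gain. As $\vartheta\to0$, the average cost tends to $J_{\rm pl}$. The covariance function of the steady-state error $e(s)=\eta(s)-\hat X(s)$ tends to $me^{-|s-s'|/m}$.

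Modify the controller of Theorem 3 in cycles of three units of slow time.

- On $[0,1)$, record $Y=\tau^{-1/2}\sum_ty_t/\varepsilon$, summed over the steps outside the spikes.
- On $[1,2)$, record $\Delta=\hat X(2)-\hat X(1)$, and set $\Xi=(Y-m)\Delta$.
- On $[2,3)$, shift the reference for $\hat x$ by $-\lambda\delta\,\Xi$, where $\lambda>0$ is fixed.

In the limit $\varepsilon\to0$, $Y$ equals $\int_0^1e(s)^2ds$ plus an independent standard Gaussian. To justify this limit, add to $\mathcal G$ the condition that the noise term in each $Y$ is at most $\Lambda$. Then $\Xi=O(\Lambda^3)$. Holding the shift requires no input, so it adds only two terms of size $O(\delta\Lambda^3)$ per cycle to $d_t$. The induction in Theorem 3 now gives $\tilde X-Z=O(\Lambda^4\tau^{-1/2})$. It also shows that $\Xi$ is within $O(\Lambda^6\tau^{-1/2})=o(1)$ of the same statistic computed from $Z$.

In units of $a^2$, the limiting change in cost per cycle is therefore
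$$-2\lambda\int_2^3\mathbb E[e(s)\Xi]\,ds+\lambda^2\,\mathbb E\,\Xi^2.$$
We have $\Delta=e(1)-e(2)+\eta(2)-\eta(1)$, and the last increment is independent of the past at time 1. The Gaussian fourth-moment formula gives
$$\mathbb E[e(s)\Xi]=(\mathbb EY-m)\,\mathbb E[e(s)\Delta]+2\int_0^1\operatorname{Cov}\big(e(s),e(s')\big)\operatorname{Cov}\big(e(1)-e(2),e(s')\big)\,ds'.$$
As $\vartheta\to0$, the first term vanishes, the second has a positive limit, and $\mathbb E\,\Xi^2$ stays bounded. A small fixed $\lambda$ thus saves an amount bounded away from zero. For small $\vartheta$, the cost is below $J_{\rm pl}$. ∎

## VII. Conclusion

For linear plants whose hidden marginal modes are seen through a sensor blind to order $k$, we determined the order of the optimal long-horizon cost under small noise. For flat sensors we also determined the leading constant and showed that periodic probing approaches it. The main step was to apply the GVP to a linearized reference sensor and to bound the resulting divergence by the task cost.

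The leading constant for quadratic sensors that are not flat remains open, and Proposition 3 shows that Gaussian planning does not give it in general. Our results also do not cover hidden unstable modes, nonlinear plants, outputs that mix the linear and nonlinear terms, or hidden modes that first become visible at different Taylor orders.
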